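# Continuous-Time Reinforcement Learning with Unknown Degenerate Noise: The Horizon Costs Linear Regret but Exponentially Many Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for learning to control a general nonlinear stochastic differential equation (SDE) either grow exponentially with the planning horizon $T$ or assume that its transition laws have low complexity. We determine the cost of the horizon under assumptions on the coefficients alone. For Lipschitz SDEs whose drift and diffusion are linear in $d$ unknown parameters, the minimax regret over $N$ episodes is $\widetilde\Theta(\min\{N,\ d\sqrt{NV}+d^2T\})$, where $V$ bounds the variance of the return. The diffusion may depend on the state and the control, and may be arbitrarily degenerate. The upper bound adapts to the variances of the policies played, and extends to general function classes through the eluder dimension of the coefficients. Our algorithm takes $e^{O(T)}$ measurements, and we prove that this is unavoidable: a four-dimensional SDE with one unknown scalar cannot be learned from fewer than $e^{\Omega(T)}$ exact, adaptively timed measurements. Under uniform ellipticity, polynomially many measurements suffice and the regret is logarithmic in $T$.

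## 1 Introduction

A robot arm, a portfolio and a drug concentration are all naturally described by controlled SDEs. Continuous-time reinforcement learning (CTRL) asks how to control such a system when its drift and diffusion must be learned from repeated episodes. The noise is often degenerate. It may act on velocities but not on positions, or vanish at some states and controls.

Guarantees for general nonlinear dynamics come in two kinds. The first measures complexity on the coefficients, which are what a modeller specifies, and pays a factor exponential in $T$ through Grönwall's inequality (Treven et al., 2023; Zhao et al., 2025a). The second, due to Zhao et al. (2025b), is variance-dependent and nearly horizon-free. However, it is stated through the eluder dimension of the *transition densities*, and its authors leave open which realistic dynamics make that dimension small. We show that it can be exponential in $T$ for a Lipschitz SDE with one unknown scalar. Neither kind of result therefore answers the following question.

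> *Can a Lipschitz SDE with arbitrary unknown noise be learned without regret exponential in the horizon, and what is the optimal variance-dependent rate?*

CTRL has a second resource besides episodes, since the agent also decides how often to measure the state. The exponential bound of Zhao et al. (2025a) is a bound on the number of measurements. This raises a second question.

> *If the exponential can be removed from the regret, can it also be removed from the number of measurements?*

The exponential can always be removed from the regret, but not in general from the measurements. Our contributions are as follows.

- We give an algorithm, CT-WLS, that uses only measured states of the exact SDE. It needs no ellipticity, stability, transition densities or derivative readings. If the drift and diffusion are linear in $d$ parameters, its regret is
$$\widetilde O\Big(d\sqrt{\textstyle\sum_{n=1}^N \mathrm{Var}^{u_n}}+d^2\min\{T,\ 1+\log(1/\sigma)\}\Big).$$
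Here $\mathrm{Var}^{u_n}$ is the variance of the return in episode $n$, and $\sigma\ge0$ is the ellipticity constant. The first term does not depend on $T$, even logarithmically. We also prove a variance-dependent bound for general coefficient classes.

- For $\sigma=0$ we prove a matching lower bound. It holds even if the diffusion is known and whole trajectories are observed.

- We prove that $e^{\Omega(T)}$ measurements can be necessary, however many episodes are available. CT-WLS uses a number polynomial in $\min\{e^{T},1/\sigma\}$ and the other parameters.

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\|\cdot\|$ for the operator norm, and $\|v\|_W^2=v^\top Wv$. The symbol $\lesssim$ hides absolute constants, and $\widetilde O,\widetilde\Theta$ hide logarithmic factors. We put $[y]=\min\{1,\max\{y,0\}\}$.

## 2 Additional Related Work

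### 2.1 Continuous-time reinforcement learning

Regret bounds are known for linear-quadratic and linear-convex models (Basei et al., 2022; Szpruch et al., 2021). For nonlinear models, Treven et al. (2023) treat ODEs and Zhao et al. (2025a) treat SDEs with known diffusion. Both use noisy readings of the drift. Treven et al. (2024) learn the flow between interactions. Their bound is polynomial in $T$ when the transition noise is assumed to be isotropic Gaussian, and exponential in their other setting. Blanchet et al. (2026) obtain regret logarithmic in $N$ for Euler models with constant covariance, under curvature and exploration conditions. Their constants are exponential in $T$. To our knowledge, no earlier bound in terms of the coefficient classes avoids this exponential for general Lipschitz SDEs.

In discrete time, Kakade et al. (2020) avoid Grönwall's inequality by a change of measure, which requires isotropic Gaussian noise. Tsiamis et al. (2022) show that degenerate noise can make linear systems exponentially hard in the state dimension. Our measurement lower bound has fixed dimension.

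We split a perturbation into a part absorbed by the noise and a small residual. This idea comes from ergodic theory (Hairer and Mattingly, 2006), and the feedback coupling in Lemma B.1 follows Kulik and Scheutzow (2020).

### 2.2 Variance-aware reinforcement learning

Variance-dependent, nearly horizon-free bounds are known for linear mixture MDPs (Zhao et al., 2023) and for general transition classes (Wang et al., 2024). Zhao et al. (2025b) carry the latter to continuous time. Zhou et al. (2026) obtain tabular regret bounds with no dependence on the horizon. These works place their assumptions on transition laws, and an SDE with linear coefficients does not have linear transition laws.

We use the Hellinger mean-to-variance inequality from this literature. We also use self-normalized concentration (Abbasi-Yadkori et al., 2011), the eluder counting argument (Russo and Van Roy, 2013), and the distinction between known and unknown states (Li et al., 2008).

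## 3 Problem Setup

**Stochastic Differential Equation Formulation.** We adopt the model of Zhao et al. (2025b). A policy $u\in\Pi$ maps states in $\mathbb R^l$ to controls. Under a model $M=(f,g)\in\mathcal F\times\mathcal G$,
$$dx(t)=f(x(t),u(x(t)))\,dt+g(x(t),u(x(t)))\,dw(t),\qquad x(0)=x_{\rm ini},$$
where $w$ is an $l$-dimensional Brownian motion. The law of the trajectory on $[0,T]$ is $\mathbb P_{M,u}$. The true model is $M^*=(f^*,g^*)\in\mathcal F\times\mathcal G$. We put $a_g=gg^\top$ and $a^*=a_{g^*}$.

When the policy is clear, $f(x)$ means $f(x,u(x))$, and likewise for other functions. We call these the *closed-loop* functions. Their common domain is $\mathcal Z=\{(x,u(x)):x\in\mathbb R^l,\ u\in\Pi\}$.

**Learning Protocol.** In episode $n=1,\dots,N$, the agent executes a policy $u_n$ and measures the state exactly at finitely many times. Each measurement time may depend on all earlier measurements. For a known reward function $b\ge0$, define the return and its mean by
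$$G=\min\Big\{1,\int_0^T b(x(t),u(x(t)))\,dt\Big\},\qquad R_M(u)=\mathbb E_{M,u}G .$$
As usual, we assume that a maximizer $u^*$ of $R_{M^*}$ exists and that the suprema and selections below are measurable.

**Performance Metrics.** The regret is $\mathrm{Regret}(N)=\sum_{n\le N}\big(R_{M^*}(u^*)-R_{M^*}(u_n)\big)$. The *episode complexity* and *measurement complexity* are the total numbers of episodes and measurements used to find an $\varepsilon$-optimal policy.

## 4 CTRL with Weighted Least Squares

The algorithm takes an integer $H$ and a confidence radius $\beta$. Put
$$m=H^{81},\qquad h=T/m,\qquad t_k=kh,\qquad x_k=x(t_k).$$
It measures the state at all multiples of $h/m$. The realized covariance on $[t_k,t_{k+1}]$ is $\hat a_k=h^{-1}\sum_i\Delta_i\Delta_i^\top$, where $\Delta_1,\dots,\Delta_m$ are the measured increments in that interval.

**Two Stopping Rules.** The algorithm keeps a set $\mathcal G'\subseteq\mathcal G$ of surviving diffusions, the covariance $\bar a$ of one survivor, and a reference set $\mathcal R$ of drifts. Given parameters $(\epsilon,r)$, a policy and a path, define
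$$W(x)=(\bar a(x)+2\epsilon I)^{-1},\qquad D_k^2(f,f')=h\sum_{i<k}\|f(x_i)-f'(x_i)\|^2_{W(x_i)} .$$
Let $\tau$ be the least $k<m$ at which
$$\text{(a)}\ \sup_{g\in\mathcal G'}|a_g(x_k)-\bar a(x_k)|>\epsilon\qquad\text{or}\qquad\text{(b)}\ \sup_{f,f'\in\mathcal R}D_{k+1}(f,f')>r .$$
Put $\tau=m$ if there is no such $k$, and write $D=D_\tau$. The event $\{\tau=k\}$ is determined by $x_0,\dots,x_k$, and $D\le r$ on $\mathcal R\times\mathcal R$. The *fine* rule has $(\epsilon,r)=(H^{-14},1/2)$. The *coarse* rule has $(\epsilon,r)=(H^{-4},1)$.

**Drift Confidence Sets.** An episode run with a rule *retains* the steps $k<\tau$, each with its weight $W=W(x_k)$. The confidence set $\mathcal E$ is built from retained steps in one of two ways.

*General classes.* Let $\mathcal L(f)=\sum h^{-1}\|x_{k+1}-x_k-hf(x_k)\|_W^2$, summed over all retained steps. Put
$$\mathcal E=\{f\in\mathcal F:\ \mathcal L(f)\le\inf\nolimits_{\mathcal F}\mathcal L+\beta\}.$$

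*Linear classes* $\{f_\theta=f_0+\Phi\theta:\theta\in\Theta\}$ with $\Theta\subseteq\mathbb R^d$. Keep an anchor $(c,S)$, initially $(0,I)$. Summing over the steps retained since the anchor was set, put
$$\Sigma=S+h\sum\Phi(x_k)^\top W\Phi(x_k),\qquad \hat\theta=c+\Sigma^{-1}\sum\Phi(x_k)^\top W\big(x_{k+1}-x_k-hf_c(x_k)\big),$$
$$\mathcal E=\{f_\theta:\ \theta\in\mathbb R^d,\ \|\theta-\hat\theta\|_\Sigma^2\le\beta\}.$$
A *restart* is due when $\det\Sigma\ge(8\beta)^{2d}\det S$. It replaces $c$ by any point of $\Theta$ in this ellipsoid, and $S$ by $\Sigma/(8\beta)+I/8$.

**Algorithm 1 (CT-WLS).** Start with $\Pi_1=\Pi$ and $\mathcal G'=\mathcal G$. At all times, $\mathcal M$ denotes $(\mathcal F\cap\mathcal E\cap\mathcal R)\times\mathcal G'$. For $j=1,\dots,J=\lceil\log_2N\rceil$:

1. **Stage I.** Repeat the following.
   - *Refresh.* Restart if due, set $\mathcal R=\mathcal E$, and set $\bar a=a_g$ for any $g\in\mathcal G'$.
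   - If $\mathbb P_{M,u}(\tau^{\rm coarse}<m)\le2^{-j}$ for all $u\in\Pi_j$ and $M\in\mathcal M$, go to Stage II.
   - Otherwise run a violating policy with the **fine** rule and update $\mathcal E$. If $\tau<m$ and (a) holds at $\tau$, delete from $\mathcal G'$ every $g$ with $|a_g(x_\tau)-\hat a_\tau|>H^{-15}$.
2. **Stage II.** Keep $\mathcal R,\mathcal G',\bar a$ fixed. While some $u\in\Pi_j$ and $M,M'\in\mathcal M$ satisfy $R_M(u)-R_{M'}(u)>8\cdot2^{-j}$, run $u$ with the **coarse** rule and update $\mathcal E$.
3. **Elimination.** Take any $M\in\mathcal M$ and set $\Pi_{j+1}=\{u\in\Pi_j:R_M(u)\ge\sup_{\Pi_j}R_M-16\cdot2^{-j}\}$.

Afterwards, play any policy in $\Pi_{J+1}$. The algorithm halts once $N$ episodes have been run. If a required choice is impossible, it plays arbitrarily and retains nothing further.

## 5 Analysis of CT-WLS

**Assumption 5.1.** We have $T\ge1$ and $B\ge1$. For all $u\in\Pi$ and $(f,g)\in\mathcal F\times\mathcal G$:

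- The closed-loop $f$ and $g$ are $1$-Lipschitz and bounded by $B$.
- The closed-loop $b$ is $B$-Lipschitz, and $\int_0^Tb\,dt\le1$ almost surely under the true model.
- $a_g\succeq\sigma^2I$ for a known $\sigma\in[0,1]$. The value $\sigma=0$ is allowed and imposes nothing.

**Remark 5.2.** The Lipschitz constant $1$ fixes the unit of time. If $f$ is $L$-Lipschitz and $g$ is $\sqrt L$-Lipschitz, rescaling replaces $T$ by $LT$. Since the noise may be degenerate, a clock can be added to the state, which covers time-varying dynamics and policies.

**Definition 5.3.** Let $\mathrm{Var}^u$ be the variance of $G$ under $\mathbb P_{M^*,u}$. Put $\mathrm{Var}^\Pi=\sup_u\mathrm{Var}^u$ and $\mathcal V=\sum_{n\le N}\mathrm{Var}^{u_n}$.

**Definition 5.4.** The class $\mathcal F$ is *$d$-linear* if $\mathcal F=\{f_0+\Phi\theta:\theta\in\Theta\}$, where $\Theta$ lies in the unit ball of $\mathbb R^d$ and the closed-loop $\Phi$ is $B$-Lipschitz and bounded by $B$. The class $\mathcal G$ is *$d$-linear* if it lies in $\{g_0+\sum_{i=1}^d\vartheta_ig_i:|\vartheta|\le1\}$, with all $|g_i|\le B$.

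Fix $N\ge2$ and $\delta\in(0,1/2]$. For a sufficiently large absolute constant $C_1$, put
$$\Gamma=\min\{e^{3T},1/\sigma\},\qquad H=\lceil C_1\Gamma BTNld/\delta\rceil,\qquad\Lambda=\log H,\qquad\iota=\log(dN/\delta).$$
Here $d=1$ if neither class is assumed linear. Thus $\Lambda\lesssim\min\{T,\log(1/\sigma)\}+\log(BTNld/\delta)$.

**Definition 5.5.** For a class $\Psi$ of real functions, $\dim\Psi$ is the greatest length of a sequence $y_1,y_2,\dots$ with the following property: for some $\epsilon\ge1/m$, every $i$ admits $\psi\in\Psi$ with $\sum_{j<i}\psi(y_j)^2\le\epsilon^2<\psi(y_i)^2$. By convention $\dim\Psi\ge1$. With $z\in\mathcal Z$ and $v$ a unit vector, define
$$d_{\mathcal F}=\dim\{(z,v)\mapsto\langle v,f(z)-f'(z)\rangle\}_{f,f'\in\mathcal F},\qquad d_{\mathcal G}=\dim\{z\mapsto|a_g(z)-a_{g'}(z)|\}_{g,g'\in\mathcal G}.$$
Let $\mathcal N$ be the size of a smallest $(1/m)$-net contained in $\mathcal F$, in the supremum norm on $\mathcal Z$.

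**Proposition 5.6.** *If $\mathcal G$ is $d$-linear, then $d_{\mathcal G}\lesssim d^2\Lambda$.*

**Theorem 5.7.** *Under Assumption 5.1, CT-WLS takes $H^{162}$ equidistant measurements per episode, and each of the following holds with probability at least $1-5\delta$.*

*(i) If $\mathcal F$ is $d$-linear and $\beta=C_0d\iota$ for a large absolute constant $C_0$, then*
$$\mathrm{Regret}(N)\lesssim d\sqrt{\iota^3\,\mathcal V}+d^2\iota(\Lambda+\iota^2)+d_{\mathcal G}.$$

*(ii) For general $\mathcal F$ and $\beta=4\log(\mathcal N/\delta)+1$,*
$$\mathrm{Regret}(N)\lesssim\Lambda\sqrt{d_{\mathcal F}\beta\,\mathcal V}+\Lambda^2d_{\mathcal F}\beta+d_{\mathcal G}.$$

*Proof sketch.* The full proof is in Appendix B.

- We split a drift error as $f-f^*=g^*\alpha+3\epsilon q$. The weighted distance $D^2$ controls the time integral of $|\alpha|^2+3\epsilon|q|^2$. Girsanov's theorem absorbs $g^*\alpha$, at a cost that depends on the variance of the return and not on $T$. Grönwall's inequality is applied only to the residual, which has size $\sqrt\epsilon$.
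- Directions with little noise are learned accurately. Consequently the statistical cost is only logarithmic in $1/\epsilon$, and we can afford $\epsilon=e^{-O(T)}$.
- Stage I plays policies that may gather much information, and its total regret is $\widetilde O(d^2\Lambda)+O(d_{\mathcal G})$ in the linear case. During the following Stage II the information matrix grows by a factor of at most $1+N$. This keeps $\Lambda$ out of the leading term.
- A model's trajectory may enter a thin informative region that the true trajectory misses. Using two rules resolves this: if a plausible model predicts a coarse stop, the true system makes progress under the fine rule. ∎

**Remark 5.8.** Suppose the eluder dimensions and the metric entropy are polylogarithmic in the inverse scale. Then (ii) is polynomial in $T$ for every $\sigma$. For fixed $\sigma>0$ it is polylogarithmic in $T$ and uses polynomially many measurements. It then has the form of the bound of Zhao et al. (2025b), with the coefficient classes in place of the transition densities.

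**Theorem 5.9.** *There are absolute constants $C,c>0$ with the following property. Let $d\ge1$, $N\ge2$, $V\in[1/N,1]$ and $T\ge\max\{1,C\log(dTN)\}$. Some problem satisfies Assumption 5.1 with $B=1$, $l\le T$, known diffusion and $d$-linear $\mathcal F$, and has $\mathrm{Var}^\Pi\le V$ under every model. On this problem every algorithm, even one that observes whole trajectories, satisfies for some model*
$$\mathbb E\,\mathrm{Regret}(N)\ge\frac{c\,\min\{N,\ d\sqrt{NV}+d^2T\}}{\log^2(dTN)} .$$

Taking $\delta=1/N$ in Theorem 5.7(i) and using Proposition 5.6 gives the minimax rate.

**Corollary 5.10.** *In the range of Theorem 5.9, consider all problems that satisfy Assumption 5.1 with $\sigma=0$, have $d$-linear $\mathcal F$ and $\mathcal G$, have $B,l\le\mathrm{poly}(dTN)$, and have $\mathrm{Var}^\Pi\le V$. Their minimax expected regret is*
$$\widetilde\Theta\big(\min\{N,\ d\sqrt{NV}+d^2T\}\big).$$

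Returning a uniformly chosen $u_n$ gives episode complexity $\widetilde O(d^2V/\varepsilon^2+d^2T/\varepsilon)$ at constant success probability. No polynomial bound holds for measurements.

**Theorem 5.11.** *There are absolute constants $C,c>0$ with the following property. For every $T\ge C$, some problem satisfies Assumption 5.1 with $B=1$, $l=4$, known diffusion and $1$-linear $\mathcal F$, and has $\mathrm{Var}^\Pi\le e^{-cT}$. Let an algorithm take at most $e^{cT}$ measurements in total, and draw the model uniformly. Then for every $N$ the expected regret is at least $N/2$. Any policy that the algorithm outputs is $1/2$-optimal with probability at most $1/3$.*

**Remark 5.12.** By Theorems 5.7 and 5.11, this problem has episode complexity $\widetilde O(T)$ and measurement complexity $e^{\Theta(T)}$. Its transition eluder dimension, in the sense of Zhao et al. (2025b), is $e^{\Omega(T)}$ (Appendix C.2).

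## 6 Conclusion and Limitations

**Conclusion.** For Lipschitz SDEs with linearly parametrized coefficients, the horizon adds $\widetilde\Theta(d^2T)$ to the minimax regret and leaves the variance term unchanged. The exponential dependence suggested by Grönwall's inequality is necessary for measurements but not for episodes. Uniform ellipticity removes it from the measurements too.

**Limitations.** Like the algorithm of Zhao et al. (2025b), CT-WLS searches over policies and models and is not computationally efficient. Unlike their theorem, ours needs Lipschitz coefficients and a prescribed fine grid. We have not optimized the exponent in the measurement count. Our lower bounds concern $\sigma=0$, and we do not claim that the bound for general classes is tight.

## A Additional Results from Main Paper

### A.1 Proof of Proposition 5.6

Expanding $gg^\top$ gives $|a_g(z)-a_{g'}(z)|=|A(z)v|$. Here $A(z)$ is a matrix with $|A(z)|\le(d+1)B^2\le H^2$, and $v\in\mathbb R^{(d+1)^2}$ depends only on $(g,g')$ and has $|v|\le4$.

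Take a sequence $z_1,\dots,z_n$ as in Definition 5.5, with witnesses $v_i$. Put $P_i=(\epsilon/4)^2I+\sum_{j<i}A(z_j)^\top A(z_j)$. Then $\|v_i\|_{P_i}^2\le2\epsilon^2$ and $|A(z_i)v_i|^2>\epsilon^2$, so $\det P_{i+1}\ge\frac32\det P_i$. Hence $(3/2)^n\le(1+16nH^4m^2)^{(d+1)^2}$, which gives $n\lesssim d^2\Lambda$. ∎

## B Proof of Main Theorem

We often use that $h\le H^{-80}$, that $BTNld/\delta\le H/C_1$, and that each closed-loop $a_g$ is $2B$-Lipschitz. A *test functional* is a map $F$ from continuous paths to $[0,1]$ that is $L_F$-Lipschitz in the supremum norm, with $L_F\ge1$. The return $G$ is one, with $L_G=BT$.

### B.1 Auxiliary lemmas

**Lemma B.1 (stability).** *Fix $u$ and $M=(f,g)\in\mathcal F\times\mathcal G$. Suppose that $\tilde x(0)=x_{\rm ini}$ and*
$$d\tilde x=(f(\tilde x)+\rho)\,dt+(g(\tilde x)+\eta)\,dw,\qquad\mathbb E\int_0^T(|\rho|^2+|\eta|^2)\,dt\le s^2,$$
*with $\rho,\eta$ progressively measurable. Then every test functional satisfies $|\mathbb EF(\tilde x)-\mathbb E_{M,u}F|\le15L_F\sqrt T\,\Gamma s$.*

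*Proof.* For $\kappa\in\{0,3\}$, let $y$ start at $x_{\rm ini}$ and solve $dy=(f(y)+\kappa e)\,dt+g(y)\,dw$, where $e=\tilde x-y$. Itô's formula gives
$$\tfrac{d}{dt}\mathbb E|e|^2\le(5-2\kappa)\,\mathbb E|e|^2+2\,\mathbb E(|\rho|^2+|\eta|^2).$$
Put $I^2=\mathbb E\int_0^T|e|^2dt$. The Cauchy–Schwarz and Doob inequalities give
$$\mathbb E\sup_t|e|\le\sqrt T\big((1+\kappa)I+s\big)+2(I+s).$$

Take $\kappa=0$. Then $y$ has law $\mathbb P_{M,u}$, and Grönwall's inequality gives $I^2\le\exp(5T)s^2$. The error is at most $6L_F\sqrt T\exp(3T)s$.

If $\sigma>0$, take $\kappa=3$. Then $I^2\le2s^2$, so $\mathbb E\sup_t|e|\le12\sqrt Ts$. The feedback equals $g(y)\gamma$ with $|\gamma|\le3|e|/\sigma$. Switch it off once $\int|\gamma|^2$ reaches $n$. By Girsanov's theorem, the law of the resulting process has relative entropy at most $\frac12\mathbb E\int|\gamma|^2\le9s^2/\sigma^2$ with respect to $\mathbb P_{M,u}$. Apply Pinsker's inequality and let $n\to\infty$. The law of $y$ is then within $3s/\sigma$ of $\mathbb P_{M,u}$ in total variation, so the error is at most $15L_F\sqrt Ts/\sigma$. ∎

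**Lemma B.2.** *For $l\times l$ matrices $g,g'$ there is an orthogonal matrix $O$, measurable in $(g,g')$, with $|g'O-g|^2\le\sqrt l\,|a_{g'}-a_g|$.*

*Proof.* Take polar decompositions $g=\sqrt{a_g}\,O_1$ and $g'=\sqrt{a_{g'}}\,O_2$, and put $O=O_2^\top O_1$. Then $|g'O-g|=|\sqrt{a_{g'}}-\sqrt{a_g}|$. Powers and Størmer (1970) proved that $|\sqrt A-\sqrt{A'}|^2$ is at most the trace norm of $A-A'$ for all $A,A'\succeq0$. That trace norm is at most $\sqrt l\,|A-A'|$. ∎

### B.2 Lemmas on confidence sets

**Lemma B.3.** *With probability at least $1-2\delta$, both of the following hold.*

1. *In every episode, $|x(t)-x_k|\le H^{-17}$ for all $k$ and all $t\in[t_k,t_{k+1}]$.*
2. *The set $\mathcal G'$ always contains $g^*$, and at most $d_{\mathcal G}$ Stage I episodes stop with condition (a).*

*Proof.* By the Burkholder–Davis–Gundy inequality, $\mathbb E\sup_{t\in[t_k,t_{k+1}]}|x(t)-x_k|^4\lesssim B^4h^2$. So claim 1 fails with probability $O(NmB^4h^2H^{68})$, which is at most $\delta$.

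Condition on the past at $t_k$, and write $\Delta_i=g^*(x_k)\Delta_iw+r_i$. Then $\mathbb E|r_i|^2\lesssim B^2h\cdot h/m$. The Gaussian part of $\hat a_k$ is an average of $m$ independent matrices with mean $a^*(x_k)$ and second moment at most $3B^4$. Cauchy–Schwarz for the remaining terms gives
$$\mathbb E|\hat a_k-a^*(x_k)|\lesssim B^2(m^{-1/2}+h^{1/2})\lesssim B^2H^{-40}.$$
Apply this at the stopping index $\tau$ of each Stage I episode with $\tau<m$. By Markov's inequality, with probability at least $1-\delta$ all these errors are at most $H^{-15}$. Then $g^*$ is never deleted.

At a stop with condition (a), some $g\in\mathcal G'$ has $|a_g-\bar a|>H^{-14}$. At each earlier such stop, these two covariances differ by at most $2H^{-15}$, because both survived the test there. Since $4NH^{-30}\le H^{-28}$, the stopping points form a sequence as in Definition 5.5. ∎

On this event, every retained step satisfies
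$$x_{k+1}-x_k=hf^*(x_k)+\xi_k+e_k,\qquad|e_k|\le hH^{-17},\qquad a^*(x(t))\preceq W(x_k)^{-1}\ \text{ on }[t_k,t_{k+1}],\tag{1}$$
where $\xi_k=\int_{t_k}^{t_{k+1}}g^*(x(t))\,dw$. Retention and weights are determined at time $t_k$. Hence, for a fixed bounded $\psi$, the sum $\sum\psi(x_k)^\top W\xi_k$ over retained steps is the value of a continuous martingale. On the event of Lemma B.3, its quadratic variation is at most $h\sum\|\psi(x_k)\|_W^2$.

For an episode $n$ of Stage I or II, define
$$U_n=\sup\{D^2(f,f'):f,f'\in\mathcal E\cap\mathcal R\}\in[0,1].$$
This uses the sets at the start of the episode, the rule in force and the realized path. Let $K_{\rm I}$ and $K_{\rm II}$ be the sums of $U_n$ over all Stage I and all Stage II episodes.

**Lemma B.4 (general classes).** *On the event of Lemma B.3, outside a further event of probability $\delta$, we always have $f^*\in\mathcal E$, and $K_{\rm I}+K_{\rm II}\lesssim d_{\mathcal F}\beta\Lambda^2$.*

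*Proof.* Let $\psi=f-f^*$ and $Q(f)=h\sum\|\psi(x_k)\|_W^2$. By (1),
$$\mathcal L(f)-\mathcal L(f^*)=Q(f)-2\sum\psi(x_k)^\top W(\xi_k+e_k).$$
Apply Ville's inequality to the exponential martingale with parameter $1/2$. Outside probability $\delta$, every $f$ in the net satisfies, after every episode,
$$\sum\psi(x_k)^\top W\xi_k\le Q(f)/4+2\log(\mathcal N/\delta).$$
The sum involving $e_k$ is at most $2BNTH^{-3}\le H^{-2}$. Moving $f$ by $1/m$ changes $\mathcal L(f)$ and $Q(f)$ by at most $H^{-2}$, since there are at most $Nm$ steps, $\|W\|\le H^{14}$, and $|x_{k+1}-x_k|\le H^{-17}$. Therefore
$$\mathcal L(f)-\mathcal L(f^*)\ge Q(f)/2-\beta\qquad\text{for all }f\in\mathcal F.$$
It follows that $f^*\in\mathcal E$ and that $Q\le4\beta$ on $\mathcal E$.

For each episode $n$ choose $\psi_n=f-f'$ with $f,f'\in\mathcal E\cap\mathcal R$ and $D^2(f,f')\ge U_n/2$. Over the retained steps of episodes $1,\dots,n$, we have $h\sum\|\psi_n\|_W^2\le16\beta+1\le17\beta$.

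Diagonalize each matrix $hW$. A step at $z\in\mathcal Z$ then becomes $l$ points $(z,v)$, one per eigenvector $v$, weighted by eigenvalues in $[hH^{-2},hH^{14}]$. Divide the points into $O(\Lambda)$ layers with weights in $[\omega,2\omega)$. Give a point of episode $n$ the size $|\langle v,\psi_n(z)\rangle|$.

Fix a layer and $\epsilon\ge1/m$, and put $\beta'=17\beta/\omega$. Process the points of size greater than $\epsilon$ chronologically, using $\lfloor\beta'/\epsilon^2\rfloor+1$ buckets. Put each point in a bucket on which its function has sum of squares at most $\epsilon^2$. Such a bucket exists because the total over all earlier points is at most $\beta'$. Each bucket holds at most $d_{\mathcal F}$ points, so at most $(\beta'/\epsilon^2+1)d_{\mathcal F}$ points have size greater than $\epsilon$.

Integrating over $\epsilon^2$, the weighted sum of squared sizes in the layer is at most
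$$2\omega\Big(\frac{Nl}{m}+d_{\mathcal F}\int_{m^{-2}}^{4B^2}\Big(\frac{\beta'}{t}+1\Big)dt\Big)\lesssim d_{\mathcal F}\beta\Lambda .$$
Sum over the layers. ∎

**Lemma B.5 (linear classes).** *On the event of Lemma B.3, outside a further event of probability $\delta$, we always have $f^*\in\mathcal E$. Moreover $K_{\rm I}\lesssim d^2\iota\Lambda$ and $K_{\rm II}\lesssim d^2\iota^3$.*

*Proof.* Let $A_n$ be the matrix that episode $n$ adds to $\Sigma$, and let $\Sigma^0$ be the value of $\Sigma$ just after the last refresh. The stopping rule gives $4\beta A_n\preceq\Sigma^0$. Hence $\log\det\Sigma$ increases by at most $d\log(1+N)$ between refreshes. By the restart condition, at all times
$$\log(\det\Sigma/\det S)\le2d\log(8\beta)+d\log(1+N).\tag{2}$$

*Coverage.* Write $f^*=f_{\theta^*}$. Fix an anchor, and let $Y=\sum\Phi(x_k)^\top W\xi_k$ be summed from the time it was set. Mix the exponential martingales of $v^\top Y$ over $v\sim N(0,S^{-1})$. By (1), the mixture is at least $(\det S/\det\Sigma)^{1/2}\exp(\frac12\|Y\|^2_{\Sigma^{-1}})$ at the end of each episode. Ville's inequality and a union bound over at most $N+1$ anchors give, outside probability $\delta$,
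$$\|Y\|_{\Sigma^{-1}}^2\le\log(\det\Sigma/\det S)+2\log((N+1)/\delta).\tag{3}$$

Suppose that $\|\theta^*-c\|_S\le1$, which holds initially. We have
$$\Sigma(\hat\theta-\theta^*)=S(c-\theta^*)+Y+\sum\Phi(x_k)^\top We_k .$$
In the $\Sigma^{-1}$-norm, the first term is at most $1$. Since $\Sigma\succeq I/8$, the last is at most $\sqrt8\,NTBH^{-3}\le1$. By (2) and (3), $\|\hat\theta-\theta^*\|_\Sigma^2\le\beta$ when $C_0$ is large. At a restart the new anchor satisfies $\|\theta^*-c\|_S^2\le4\beta/(8\beta)+4/8=1$. Coverage follows by induction.

*Widths.* With $\Sigma$ taken at the start of episode $n$, we have $U_n\le\min\{1,4\beta\|\Sigma^{-1/2}A_n\Sigma^{-1/2}\|\}$. The episode therefore increases $\log\det\Sigma$ by at least $U_n/(8\beta)$. A Stage II contains no refresh, so $K_{\rm II}\le8\beta Jd\log(1+N)$.

A restart lowers $\log\det\Sigma$ by at most $d\log(8\beta)$, which is at most half of the increase since the previous anchor. So the sum of all the episodes' increases is at most twice the final value of $\log\det\Sigma$. Restarts do not increase $\max\{1,\|\Sigma\|\}$, so $\|\Sigma\|\le1+NTB^2H^{14}\le H^{17}$. Hence $K_{\rm I}\le8\beta\cdot34d\Lambda$. ∎

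In both cases, the difference of two members of $\mathcal R$ is $H$-Lipschitz and bounded by $H$. In the linear case this follows from $\Sigma\succeq I/8$, with $C_1$ chosen after $C_0$.

### B.3 Lemmas about regret decomposition

In this subsection, fix $u$, $\mathcal R$, $\mathcal G'$ and $\bar a$. Assume that $M^*$ and $M=(f,g)$ both lie in $(\mathcal F\cap\mathcal R)\times\mathcal G'$. For either rule, put
$$p=\mathbb P_{M^*,u}(\tau<m),\qquad U=\mathbb E_{M^*,u}D^2(f,f^*).$$

**Lemma B.6 (simulation).** *Every test functional $F$ satisfies*
$$|\mathbb E_{M,u}F-\mathbb E_{M^*,u}F|\le\sqrt{2U\,\mathrm{Var}_{M^*,u}(F)}+2U+2p+L_FH\sqrt\epsilon .$$

*Proof.* Let $x$ be the true trajectory, driven by $w$ under a measure $\mathbb P$.

*Splitting the error.* For $k<\tau$, define
$$\psi_k=f(x_k)-f^*(x_k),\qquad q_k=(a^*(x_k)+3\epsilon I)^{-1}\psi_k,\qquad\alpha_k=g^*(x_k)^\top q_k .$$
Condition (a) fails at $k$, so $a^*(x_k)+3\epsilon I\succeq W(x_k)^{-1}$. Therefore
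$$\psi_k=g^*(x_k)\alpha_k+3\epsilon q_k,\qquad h\sum_{k<\tau}\big(|\alpha_k|^2+3\epsilon|q_k|^2\big)\le D^2(f,f^*)\le1.\tag{4}$$
Also $|\alpha_k|^2\le4B^2/(3\epsilon)$, so $|\alpha_k|\le H^8/2$. Let $\alpha(t)=\alpha_k$ on $[t_k,t_{k+1})$ for $k<\tau$, and let $\alpha(t)=0$ afterwards.

*Change of measure.* Put $Z=\exp(\int\alpha^\top dw-\frac12\int|\alpha|^2dt)$ and $d\mathbb Q=Z\,d\mathbb P$. By Jensen's inequality and (4),
$$\mathbb E(\sqrt Z-1)^2=2(1-\mathbb E\sqrt Z)\le-\mathbb E\log Z\le U/2 .$$
Now $Z-1=2(\sqrt Z-1)+(\sqrt Z-1)^2$. Thus every random variable $X\in[0,1]$ satisfies
$$|\mathbb E_{\mathbb Q}X-\mathbb EX|=\big|\mathbb E[(X-\mathbb EX)(Z-1)]\big|\le\sqrt{2U\,\mathrm{Var}(X)}+U/2.\tag{5}$$
In particular, $\mathbb Q(\tau<m)\le2p+U$.

*The residual.* Under $\mathbb Q$, the process $w'=w-\int\alpha\,dt$ is a Brownian motion. Let $O(x)$ be given by Lemma B.2 for $g(x)$ and $g'=g^*(x)$. Then $\tilde w=\int O(x)^\top dw'$ is also a $\mathbb Q$-Brownian motion. Let $\tilde x$ equal $x$ up to time $t_\tau$, and afterwards follow the SDE of $M$ driven by $\tilde w$.

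The process $\tilde x$ has the form required in Lemma B.1, with $\rho=0$ and $\eta=0$ after $t_\tau$. On $[t_k,t_{k+1})$ with $k<\tau$,
$$\rho=f^*(x)+g^*(x)\alpha_k-f(x),\qquad\eta=g^*(x)O(x)-g(x).$$
By (4), the Lipschitz bounds and the failure of (a),
$$|\rho|\le H^8|x-x_k|+3\epsilon|q_k|,\qquad|\eta|^2\le\sqrt l\,\big(2\epsilon+4B|x-x_k|\big).$$
The drift of $x$ under $\mathbb Q$ is at most $H^9$, so $\mathbb E_{\mathbb Q}|x-x_k|^2\le2H^{18}h^2+2B^2h\le H^{-78}$. Using (4) again,
$$\mathbb E_{\mathbb Q}\int_0^T(|\rho|^2+|\eta|^2)\,dt\le2TH^{-62}+6\epsilon+\sqrt l\,T(2\epsilon+4BH^{-39})\le10\sqrt l\,T\epsilon .$$

Lemma B.1 now gives $|\mathbb E_{M,u}F-\mathbb E_{\mathbb Q}F(\tilde x)|\le L_FH\sqrt\epsilon$. Next, $|\mathbb E_{\mathbb Q}F(\tilde x)-\mathbb E_{\mathbb Q}F(x)|\le\mathbb Q(\tau<m)\le2p+U$. Finally, apply (5) to $X=F(x)$ and add the three bounds. ∎

**Lemma B.7 (from coarse to fine).** *With $p$ and $U$ computed for the fine rule,*
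$$\mathbb P_{M,u}(\tau^{\rm coarse}<m)\le4(p+U)+1/H .$$

*Proof.* Let $\mathcal A$ be the set of continuous paths with $\tau^{\rm fine}=m$. Suppose that a path $y$ is within $H^{-5}$ of some $x\in\mathcal A$. We claim that $\tau^{\rm coarse}(y)=m$.

For all $k<m$ and $g'\in\mathcal G'$, we have $|a_{g'}(y_k)-\bar a(y_k)|\le H^{-14}+4BH^{-5}\le H^{-4}$. So (a) never holds. The Lipschitz bound on $\bar a$ also gives $W^{\rm coarse}(y_k)\preceq W^{\rm fine}(x_k)$, and $W^{\rm coarse}\preceq H^4I$. By the triangle inequality, every pair in $\mathcal R$ satisfies
$$D_m^{\rm coarse}\text{ along }y\ \le\ \big(D_m^{\rm fine}\text{ along }x\big)+\sqrt T\,H^2\cdot H\cdot H^{-5}\le1 .$$
So (b) never holds either, and the claim follows.

Take $F(y)=\min\{1,H^5\,\mathrm{dist}(y,\mathcal A)\}$, with $F=1$ if $\mathcal A$ is empty. By the claim, $\mathbf 1\{\tau^{\rm coarse}<m\}\le F\le\mathbf 1\{\tau^{\rm fine}<m\}$. Under the true model, the mean and variance of $F$ are therefore at most $p$. Lemma B.6 gives
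$$\mathbb E_{M,u}F\le p+\sqrt{2Up}+2U+2p+H^5\cdot H\cdot H^{-7}\le4(p+U)+1/H.\qquad∎$$

### B.4 Proof of Theorem 5.7

A bar denotes conditional expectation at the start of an episode, after its policy is chosen. For adapted $X_n\in[0,2]$, convexity gives $\mathbb E[e^{-X_n/2}\mid\text{past}]\le e^{-\bar X_n/4}$. Hence, with probability at least $1-\delta$,
$$\sum_n\bar X_n\le2\sum_nX_n+4\log(1/\delta).\tag{6}$$
We use (6) twice. We also work on the events of Lemma B.3 and of Lemma B.4 or B.5. The total failure probability is at most $5\delta$, and otherwise $M^*\in\mathcal M$ throughout.

*Elimination.* When Stage II of phase $j$ ends, $|R_M-R_{M^*}|\le8\cdot2^{-j}$ on $\Pi_j$ for all $M\in\mathcal M$. By induction $u^*$ is never eliminated, and every policy in $\Pi_{j+1}$ is $32\cdot2^{-j}$-optimal. Thus an episode of phase $j$ has regret at most $64\cdot2^{-j}$. The episodes after phase $J$ contribute at most $32$ in total.

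*Stage I.* Put $X_n=\mathbf 1\{\tau<m\}+U_n$ in Stage I episodes, and $X_n=0$ otherwise. The choice of policy and Lemma B.7 give $2^{-j}\le4\bar X_n+1/H$, so $2^{-j}\le8\bar X_n$.

A single step adds at most $hH^{16}\le1/8$ to $D^2$, and $\mathcal E=\mathcal R$ at the start of a Stage I episode. A stop with condition (b) therefore forces $U_n\ge1/8$. With Lemma B.3, this gives $\sum_nX_n\le d_{\mathcal G}+9K_{\rm I}$. By (6), the regret of all Stage I episodes is $O(d_{\mathcal G}+K_{\rm I}+\log(1/\delta))$.

*Stage II.* The true model passed the last test of Stage I, and the coarse rule has not changed since. So $p\le2^{-j}$ for every $u\in\Pi_j$. For the chosen policy, some $M\in\mathcal M$ has $|R_M(u_n)-R_{M^*}(u_n)|>4\cdot2^{-j}$. Apply Lemma B.6 with the coarse rule and $F=G$. Its last term is $BT/H\le2^{-j}$, so
$$2^{-j}\le\sqrt{2\bar U_n\,\mathrm{Var}^{u_n}}+2\bar U_n .$$
Sum over Stage II episodes, and use Cauchy–Schwarz and (6). Altogether,
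$$\mathrm{Regret}(N)\lesssim\sqrt{\big(K_{\rm II}+\log(1/\delta)\big)\mathcal V}+K_{\rm I}+K_{\rm II}+d_{\mathcal G}+\log(1/\delta).$$
Lemma B.5 now gives (i), and Lemma B.4 gives (ii). ∎

## C Proofs of Lower Bounds

In each construction the policies are constant, all coordinates start at $0$, and the state contains a clock $t$. Let $\chi(t)=\sqrt2\sin(\pi t)$ on $[0,1]$ and $\chi=0$ elsewhere, so that $\int\chi^2=1$.

All coefficients, features and rewards below are bounded and Lipschitz with absolute constants. Slowing time by an absolute factor $C_*$ divides drifts and rewards by $C_*$ and diffusions by $\sqrt{C_*}$. This yields Assumption 5.1 with $B=1$. We therefore work with the horizon $T_0=T/C_*$.

### C.1 Proof of Theorem 5.9

Let $\mathbb S=\{\pm d^{-1/2}\}^d$ and $\lambda=\log(dTN)$. We use the standard hypercube argument (Lattimore and Szepesvári, 2020, Chapter 24). Let $s$ be uniform on $\mathbb S$, and suppose that flipping any one coordinate changes the law of the data by relative entropy at most $\kappa$. Pinsker's inequality, applied coordinate by coordinate, gives
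$$\mathbb E\langle\hat v,s\rangle\le\sqrt{\kappa/2}\qquad\text{for every estimate }\hat v\in\mathbb S\cup\{0\}.\tag{7}$$

**The variance term.** Let $\gamma=\min\{1,d/(2\sqrt N)\}$ and $\theta=\gamma s$. For a control $v\in\mathbb S$, take
$$dz=\chi(t)^2\langle v,\theta\rangle\,dt+\chi(t)\,dw,\qquad b=\sqrt V\,\chi(t-1)^2\,[z].$$
The return is $\sqrt V[z(1)]$ with $z(1)\sim N(\langle v,\theta\rangle,1)$, so its variance is at most $V$. On $[-1,1]$, the derivative of $\mu\mapsto\mathbb E\,[N(\mu,1)]$ is $\mathbb P(0<N(\mu,1)<1)\ge1/8$. Hence the gap of $v$ is at least $\sqrt V\gamma(1-\langle v,s\rangle)/8$.

By Girsanov's theorem, (7) holds with $\kappa=2N\gamma^2/d^2\le1/2$. The expected regret is therefore at least $N\gamma\sqrt V/16$. For $N\ge d^2$, this equals $d\sqrt{NV}/32$.

It remains to construct a problem with $\mathrm{Var}^\Pi\le1/N$ and expected regret $\gtrsim\min\{N,d^2T/\lambda^2\}$. The harder of the two problems then proves the theorem.

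**The horizon term: construction.** Put
$$\nu=(C_2\lambda)^{-1/2},\qquad L=C_3\lambda,\qquad\rho=e^{-L},\qquad K=\lfloor T_0/(9L)\rfloor .$$
Choose the absolute constants $C_2$, then $C_3$, then $C$ large enough that $K\ge1$ and
$$\nu\le\tfrac18,\qquad4Te^{-1/(512\nu^2)}\le\frac{10^{-3}}{N},\qquad\rho\le\min\Big\{\nu,\frac1{8d}\Big\},\qquad\frac{4TN\rho^2}{\nu^2}\le10^{-3}.$$

The parameter is $\theta=\sum_{k\le K}\rho^ks_k$, with independent uniform $s_k\in\mathbb S$. A control is $v=(v_1,\dots,v_K)\in\mathbb S^K$, and we set $v_{K+k}=v_k$. For $k\le2K$, define
$$\mu_k=\Big\langle v_k,\ \theta-\sum_{j\le K}\rho^jv_j\Big\rangle=\sum_{j\le K}\rho^j\langle v_k,s_j-v_j\rangle .$$
This is affine in $\theta$. Each coefficient $\langle v_k,s_j-v_j\rangle$ lies in $\frac2d\mathbb Z\cap[-2,2]$. If the first nonzero coefficient is $a$, at index $j$, then $|\mu_k|\ge\frac34|a|\rho^j$. Consequently, for $k\le K$,
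$$|\mu_k|<\rho^k/2\ \Longrightarrow\ \langle v_k,s_k\rangle>\tfrac13,\qquad\qquad v_k\ne s_k\ \Longrightarrow\ |\mu_{K+k}|\ge\rho^{K+k}.\tag{8}$$

Let $T_k=(k-1)(L+2)$ for $k\ge1$, and let $T_{\rm end}=T_{2K+1}+2KL\le T_0-1$. The state is $(t,z_1,\dots,z_{2K},y)$, with
$$dz_k=\chi(t-T_k)^2\mu_k\,dt+\chi(t-T_k)\big(\nu\rho^k+[y]\big)\,dw_k,$$
$$dy=\Big([y]+\sum_k\chi(t-T_k-1)^2\,\big[\,|z_k|-\rho^k/4\,\big]\Big)dt,\qquad b=\chi(t-T_{\rm end})^2(1-[y]).$$
The bumps have disjoint supports, so the Lipschitz constants are absolute. Call $[T_k,T_k+1]$ *window $k$*, and call $\nu\rho^k+[y]$ its *noise level*. Window $k$ tests the guess $v_k$. A failed test raises $y$, which drowns all later tests in noise.

**Returns.** Say that an episode *passes $k$* if $y(T_{k+1})<\nu\rho^{k-1}$. Since $\dot y\ge[y]$, we have three facts.

- Passing $k$ implies passing every $j<k$.
- Passing $k$ implies $y(T_k+2)<\nu\rho^k$.
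- Failing any $k\le2K$ implies $y(T_{\rm end})\ge1$, and hence return $0$.

Put $\zeta_k=\int\chi(t-T_k)(\nu\rho^k+\min\{[y],\nu\rho^k\})\,dw_k$. Its quadratic variation is at most $4\nu^2\rho^{2k}$. Call an episode *typical* if $|\zeta_k|\le\rho^k/8$ for all $k$. By the exponential martingale inequality, an episode is atypical with probability at most $10^{-3}/N$.

Suppose that a typical episode passes $k$. Then $z_k(T_k+1)=\mu_k+\zeta_k$. If $|\mu_k|\ge\rho^k/2$, we would get $y(T_k+2)\ge\rho^k/8\ge\nu\rho^k$, a contradiction. So $|\mu_k|<\rho^k/2$.

By (8), a typical episode with $v\ne s$ therefore has return $0$. A typical episode with $v=s$ has $y\equiv0$ and return $1$. Thus $\mathrm{Var}^\Pi\le1/N$, and the optimal value is at least $0.99$.

**Progress is slow.** Let $n_k$ be the first episode that passes $k$, with $n_0=1$ and $n_k=\infty$ if none of the $N$ episodes does. Put
$$n^*=\max\{1,\lfloor d^2\nu^2/100\rfloor\},\qquad E_k=\{n_k\le N,\ n_k<n_{k-1}+n^*\}.$$
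We show that $\mathbb P(E_k)\le0.6$ for $k\le K$. Condition on all $s_j$ with $j\ne k$. By Girsanov's theorem, changing $\mu_j$ by $a$ in a window with noise level at least $\varsigma$ contributes at most $a^2/(2\varsigma^2)$ to the relative entropy.

*Case $d^2\nu^2\ge100$.* Stop the history at time $T_{k+1}$ of episode $n_k$, or at the end of episode $\min\{N,n_{k-1}+n^*-1\}$ if that is earlier. Before this stopping time, the following windows have noise level at least $\nu\rho^{k-1}$:

- windows $j<k$, by definition;
- windows $j>k$, because their episode failed $k$;
- window $k$ in episodes before $n_{k-1}$, because those episodes failed $k-1$.

At most $n^*$ other windows occur, each with noise level at least $\nu\rho^k$. Flipping one coordinate of $s_k$ changes each $\mu_j$ by $2\rho^k/d$. So the stopped history has
$$\kappa\le\frac{2(n^*+2KN\rho^2)}{d^2\nu^2}\le\frac1{25}.$$
On $E_k$, let $\hat v$ be the guess $v_k$ of episode $n_k$, and let $\hat v=0$ otherwise. This is a function of the stopped history. By (7), (8) and the bound on atypical episodes,
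$$\tfrac13\mathbb P(E_k)-\tfrac43\cdot10^{-3}\le\mathbb E\langle\hat v,s_k\rangle\le50^{-1/2}.$$
Hence $\mathbb P(E_k)\le0.6$.

*Case $d^2\nu^2<100$.* Now $n^*=1$ and $E_k=\{n_k=n_{k-1}\le N\}$. Stop the history at time $T_k$ of episode $n_{k-1}$, or after episode $N$ if there is no such episode. All windows so far have noise level at least $\nu\rho^{k-1}$. Replacing $s_k$ by $-s_k$ therefore changes the law by relative entropy at most $4KN\rho^2/\nu^2\le10^{-3}$. By symmetry and Pinsker's inequality, the probability that $n_{k-1}\le N$ and its guess satisfies $\langle v_k,s_k\rangle>0$ is at most $0.52$. By (8), $\mathbb P(E_k)\le0.6$.

**Conclusion.** By Markov's inequality, with probability at least $1/3$ fewer than $0.9K$ of the events $E_1,\dots,E_K$ occur. In that case $n_K>N':=\min\{N,\lceil Kn^*/10\rceil\}$, so the first $N'$ episodes all have return $0$. The expected regret is at least $(0.99-2/3)N'$. Finally, $Kn^*\gtrsim d^2T/\lambda^2$. ∎

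### C.2 Proof of Theorem 5.11

At rare, unpredictable moments, the system computes the difference between the parameter and the agent's guess. It records whether the difference is zero and then undoes the computation, as in reversible computing (Bennett, 1973).

**Construction.** Let $K=\lfloor e^{T_0/20}\rfloor$. The parameter $\theta$ and the control $u$ both range over $\{1/K,2/K,\dots,1\}$. Define
$$\omega(t)=K^{-2}(-\sin Kt)_+^2,\qquad\gamma(\xi)=\big(K^{-3}-\mathrm{dist}(\xi,K^{-2}\mathbb Z)\big)_+ .$$
The state is $(t,\xi,z,y)$, with
$$d\xi=K^{-1}(\sin Kt)_+\,dw,\qquad dz=(\theta-u)\gamma(\xi)\omega'(t)\,dt,$$
$$dy=\Big([y]+\big(\gamma(\xi)\omega(t)/K-|z|\big)_+\Big)dt,\qquad b=\chi(t-T_0+1)^2\,[y].$$
The functions $\omega$, $\omega'$, $\gamma$ and $K^{-1}(\sin Kt)_+$ are bounded and Lipschitz uniformly in $K$.

Divide time into *slots* $(2\pi i/K,\ 2\pi(i+1)/K]$. In the first half of a slot, $\xi$ moves and $\omega=0$. In the second half, $\xi$ is frozen. Therefore, at all times,
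$$z=(\theta-u)\gamma(\xi)\omega(t),\qquad\dot y=[y]+\mathbf 1\{u=\theta\}\,\gamma(\xi)\omega(t)/K.\tag{9}$$

Call a slot *open* if the frozen value has $\gamma(\xi)>0$, and *strong* if $\gamma(\xi)\ge K^{-3}/2$. The increment of $\xi$ in a slot is Gaussian with variance $\pi/(2K^3)\ge K^{-4}$. By the Fourier series of the wrapped Gaussian, the conditional density of the frozen value modulo $K^{-2}$ is within a factor $1\pm2\sum_{n\ge1}e^{-2\pi^2n^2}$ of uniform. Given the past at the start of a slot, we thus have
$$\mathbb P(\text{open})\le4/K,\qquad\mathbb P(\text{strong})\ge1/(2K).\tag{10}$$

**Returns.** If $u\ne\theta$, then $y\equiv0$ by (9), and the return is $0$.

Let $u=\theta$. By (10), for large $T_0$ a strong slot occurs within $[0,T_0/2]$ with probability at least $1-e^{-T_0/30}$. It raises $y$ by at least $\frac\pi4K^{-7}\ge K^{-8}$. Since $8\log K\le T_0/2-1$, we then have $y(T_0-1)\ge1$, and the return is $1$. So the optimal value is at least $1-e^{-T_0/30}>3/4$, and $\mathrm{Var}^\Pi\le e^{-T_0/30}$.

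**Indistinguishability.** Let $\theta$ be uniform, and let the algorithm take at most $Q\le K/20$ measurements. Consider a *null run* that uses the same Brownian paths and internal randomness, but answers every measurement with $(t,\xi(t),0,0)$. This run is independent of $\theta$. By (9), the real run agrees with it unless one of two events occurs.

- The null run measures in an episode whose control is $\theta$. At most $Q$ episodes contain a measurement, so this has probability at most $Q/K$.
- The null run measures in an open slot. Whether a slot contains a measurement is decided by measurements taken before that slot. By (10), the expected number of measured open slots is at most $4Q/K$.

For any fixed $n$, the null run has $u_n=\theta$ with probability $1/K$. In the real run, therefore,
$$\mathbb P(u_n=\theta)\le(5Q+1)/K\le1/3 .$$
The same bound holds for an output policy. Each episode has expected regret at least $\frac23\cdot\frac34=\frac12$. Since $K/20\ge e^{cT}$ for a small absolute constant $c$, the theorem follows. ∎

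**The transition eluder dimension.** Fix a slot boundary $t^\circ\in[T_0/2,T_0]$ and $\theta\ne\theta^*$. Compare the laws of $x(t^\circ)$ under $\theta$ and under $\theta^*$. By (9), they coincide for every control $u\notin\{\theta,\theta^*\}$. For $u=\theta$, the event $y>0$ has probability above $3/4$ under one law and $0$ under the other, so their squared Hellinger distance $1-\int\sqrt{dP\,dP'}$ exceeds $1/2$. The $K-1$ triples $(u,x_{\rm ini},t^\circ)$ with $u\ne\theta^*$ thus form an eluder sequence at every scale below $1/2$. This proves the claim in Remark 5.12.
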